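# Polyak's Momentum Can Miss Flatter Minima via Runaway Catapults

Claude

*Autonomous unpublished manuscript*

## Abstract

Phunyaphibarn et al. (2023) observed that Polyak's momentum enlarges catapults and so reaches flatter minima than gradient descent (GD) with the same stability threshold. We determine the scale beyond which such a catapult cannot be guaranteed to stabilize. We use constant learning rates and smooth losses that are even about a linear valley of minima, as their toy model is locally. Let $\epsilon$ be the excess of the learning rate over the threshold, $v_0$ the initial offset from the valley, and $\gamma=(1-\beta)/(1+\beta)$ for momentum $\beta$.

If the sharpness has a descent direction and $\epsilon+|v_0|^{2/3}\le c\gamma^2$, momentum converges and changes the sharpness by only $O(\epsilon+|v_0|/\gamma)$. The scale $\gamma^2$ is optimal. Suppose two Hessian eigenvalues cross and their mean varies slowly, as in a five-parameter linear network. If $\epsilon+|v_0|^{2/3}$ is small but at least $\gamma^2$, then from almost every nearby start the loss or the sharpness rises by a constant. Finally, for every $\beta>0$ we construct a nonnegative loss and a learning rate for which, from almost every nearby start, GD converges to a flatter minimum and momentum diverges.

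## 1 Introduction

Momentum changes both the speed of training and the minimum that training selects. We study Polyak's heavy-ball method (PHB),

$$\theta_{t+1}=\theta_t-(1+\beta)\eta\nabla L(\theta_t)+\beta(\theta_t-\theta_{t-1}),\qquad \beta\in[0,1),\tag{1}$$

which is GD when $\beta=0$. The *sharpness* of a minimum is the top eigenvalue of its Hessian. With the factor $1+\beta$ in (1), the *maximum stable sharpness* (MSS) equals $2/\eta$ for every $\beta$.

Near a minimum whose sharpness exceeds the MSS, the iterates often undergo a *catapult*: the loss spikes and the sharpness falls (Lewkowycz et al., 2020). The same feedback, called *self-stabilization* (Damian et al., 2023), explains training at the *edge of stability* (Cohen et al., 2021).

Phunyaphibarn et al. (2023) found that, at equal MSS, the catapults of PHB remove much more sharpness than those of GD. They attribute this to momentum prolonging self-stabilization, and they analyze the loss $\frac12u^2v^2$, which has one sharp direction. It is natural to hope that their conclusion extends to several sharp directions. We show that in general it does not. A prolonged catapult can push a second eigenvalue above the MSS, and the resulting catapults can sustain each other.

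**Contributions.** All results concern constant learning rates and the losses and initializations of Section 2.1.

- We prove that PHB converges after only a small catapult in a window of width proportional to $(1-\beta)^2$ above the threshold. This holds in any dimension and for any multiplicity of the top eigenvalue, provided the sharpness has a descent direction (Theorem 4.1).
- We prove that the order of this window is optimal. Beyond it, catapults run away near any crossing of two eigenvalues that satisfies an open first-order condition (Theorem 4.2). A small linear network is an example (Proposition 2.1).
- For every $\beta>0$, we construct a loss on which GD succeeds throughout an interval of unstable learning rates. PHB reaches no stable minimum once the excess passes an arbitrarily small prescribed fraction of that interval (Theorem 4.3).

## 2 Runaway Catapults in Momentum Gradient Descent

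### 2.1 Setting

Write $\theta=(x,v)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. For a smooth loss $L$, put $H(x)=\nabla_v^2L(x,0)$ and $S(x)=\lambda_{\max}(H(x))$. We call $L$ an **even valley** if

$$L(x,-v)=L(x,v),\qquad L(x,0)=0,\qquad H(0)\succ0,\qquad S(0)=1 .$$

The last condition is a normalization. Points $(x,0)$ near the origin are minima of sharpness $S(x)$. The loss $\frac12u^2v^2$ with $u=1+x$ is an example, as is the squared loss of any smooth network with linear output weights $v$, zero labels and nondegenerate features.

A **descent direction** is a unit vector $b$ with $S(\tau b)\le1-c_0\tau$ for some $c_0\in(0,1]$ and all small $\tau\ge0$.

We take $\eta=2+\epsilon$ with $\epsilon\ge0$. A minimum is **stable** if $\eta S(x)\le2$, and **unstable** otherwise. A start $(\theta_0,\theta_{-1})$ is **admissible** if

$$v_0\ne0,\qquad |x_0|\le\epsilon+|v_0|,\qquad |\theta_0-\theta_{-1}|\le|v_0|^4 .$$

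This includes the usual zero initial velocity. "Almost every start" refers to Lebesgue measure on admissible pairs. The results are governed by two numbers:

$$\gamma=\frac{1-\beta}{1+\beta},\qquad \omega=\epsilon+|v_0|^{2/3}.$$

When $n_2=2$, we identify $\mathbb R^2$ with $\mathbb C$ and use the inner product $\operatorname{Re}(\bar uv)$.

### 2.2 Motivating Example: A Linear Network with Two Data Points

Consider the network $f(X)=v^\top Xu$, with one filter $u\in\mathbb R^3$ and output weights $v\in\mathbb R^2$. We train it on zero labels and the inputs

$$X_1=\begin{pmatrix}\phi&1/2&0\\0&0&1/2\end{pmatrix},\qquad X_2=\begin{pmatrix}0&0&1/2\\ \phi&-1/2&0\end{pmatrix}.$$

With $u=(1/\phi+y,s_1,s_2)$, $s=s_1+is_2$ and $x=(y,s)$, the loss is

$$L=\tfrac12\sum_{j=1}^2 f(X_j)^2=\tfrac12\big|(1+\phi y)v+\tfrac12s\bar v\big|^2.\tag{2}$$

The eigenvalues of $H(x)$ are $(1+\phi y\pm|s|/2)^2$, and they cross at $s=0$. Flatter minima are available in the direction of negative $y$.

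**Proposition 2.1.** *For every sufficiently small $\phi>0$ there are $c,C,\rho>0$ such that the following hold for the loss (2) and admissible starts with $\omega\le c$.*

1. *GD converges. For almost every start, its limit has sharpness at most $2/(2+\epsilon)$.*
2. *If $\omega\le c\gamma^2$, then PHB converges and $|S(x_\infty)-1|\le C(\epsilon+|v_0|/\gamma)$.*
3. *If $\omega\ge\gamma^2$, then for almost every start PHB reaches a time at which $L(\theta_t)\ge\rho$ or $S(x_t)\ge1+\rho$.*

The constant $\rho$ does not shrink with $\epsilon$ or $v_0$. For $\beta$ close to one, an instability of size $\gamma^2$ therefore grows to order one.

## 3 Why Do Catapults Run Away? Because Momentum Injects Energy

This section gives the intuition. Define

$$p=\frac1{1+\beta},\qquad q=\frac\beta{1+\beta},\qquad \mathcal Du_t=pu_{t+1}-u_t+qu_{t-1}.$$

Then $p+q=1$, $p-q=\gamma$, and (1) reads $\mathcal D\theta_t=-\eta\nabla L(\theta_t)$. We remove the period-two oscillation by setting $w_t=(-1)^tv_t$.

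Take the cubic model $L=\frac12(1+\phi y)|v|^2+\frac12\operatorname{Re}(\bar sv^2)$, whose eigenvalues are $1+\phi y\pm|s|$. For small $\phi$, its stable minima lie in a narrow cone. Heuristically, a runaway repeats three stages.

**Stage 1 (Ignition).** The larger eigenvalue exceeds the MSS, so its mode grows and pushes $s$ toward zero.

**Stage 2 (Overshoot).** Momentum carries $s$ across the cone. The other eigenvalue rises as the first one falls.

**Stage 3 (Re-ignition).** The other eigenvalue now exceeds the MSS by more than the first one did, and a larger catapult begins.

An exact identity underlies this picture. Put $\sigma=\eta s$, $e=\eta(1+\phi y)-2$ and $\tilde w=\eta w/\sqrt2$. Then

$$\mathcal D\sigma=-\tilde w^2,\qquad \mathcal D\tilde w=e\tilde w+\sigma\overline{\tilde w},\qquad \mathcal De=-\phi^2|\tilde w|^2 .$$

For $Z=(\sigma,\tilde w,e/\phi)$, the force $\mathcal DZ$ is orthogonal to $Z$. Hence

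$$\mathcal D|Z|_t^2=p|Z_{t+1}-Z_t|^2+q|Z_t-Z_{t-1}|^2\ge0 .\tag{3}$$

Here $|Z|^2$ is the analogue of the elliptical energy that Phunyaphibarn et al. use for GD. A slowly varying force produces steps of size about $|\mathcal DZ|/\gamma$. For the same force, PHB thus injects about $\gamma^{-2}$ times as much energy as GD.

With one sharp direction, this extra energy goes into a larger sharpness drop. At a crossing, it can go into $|s|$, which raises the sharpness.

## 4 Locating the Threshold

Complete proofs are in Appendix B.

### 4.1 Below the Threshold: Small Catapults

**Theorem 4.1.** *Let $L$ be an even valley with a descent direction. There are $c,C>0$, depending only on $L$, such that for every $\beta\in[0,1)$ and every admissible start with $\omega\le c\gamma^2$, PHB converges to a minimum $(x_\infty,0)$ and*

$$\sup_{t\ge0}|\theta_t|+|S(x_\infty)-1|\le C\big(\epsilon+|v_0|/\gamma\big).$$

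*Proof sketch.* We center an elliptical energy at a stable minimum at distance $\tau\asymp\epsilon+|v_0|/\gamma$. The energy dissipates at a rate of order $\tau|w|^2$. Momentum injects it at an average rate $O(\tau^2|w|^2/\gamma^2)$. Dissipation wins when $\tau\ll\gamma^2$. ∎

When $|v_0|\le\gamma\epsilon$, the bound is $O(\epsilon)$ uniformly in $\beta$. Any run that ends at a stable minimum already has sharpness at most $2/(2+\epsilon)$. In this regime, momentum improves the sharpness drop by at most a constant factor.

### 4.2 Above the Threshold: Runaway Catapults

Let $n_2=2$ and $H(0)=I$. There are then a vector $\zeta$ and a real-linear map $A:\mathbb R^{n_1}\to\mathbb C$ such that

$$H(x)v=(1+\langle\zeta,x\rangle)v+(Ax)\bar v+O(|x|^2|v|).$$

To first order, the eigenvalues are $1+\langle\zeta,x\rangle\pm|Ax|$. By Taylor's theorem there is $M\ge1$ such that, for $|\theta|\le1/M$,

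$$\begin{aligned}\big|\nabla_xL-\tfrac12(|v|^2\zeta+A^\top v^2)\big|&\le M|\theta||v|^2,\\ \big|\nabla_vL-(1+\langle\zeta,x\rangle)v-(Ax)\bar v\big|&\le M|\theta|^2|v|.\end{aligned}\tag{4}$$

**Theorem 4.2.** *There is an absolute constant $\phi_0>0$ with the following property. Let $L$ be an even valley with $n_2=2$, $H(0)=I$, $|\zeta|<\phi_0$ and $\|AA^\top-I\|<\phi_0$. There are $c,\rho>0$, depending only on $M$, such that whenever $\gamma^2\le\omega\le c$, every admissible run of PHB either*

1. *converges to an unstable minimum, or*
2. *reaches a time at which $L(\theta_t)\ge\rho$ or $S(x_t)\ge1+\rho$.*

*The second alternative holds for almost every start.*

*Proof sketch.* To reach a stable minimum, the mean eigenvalue must fall by more than the two eigenvalues split. Its fall is a small multiple of the accumulated oscillation. Oscillation also rotates the state, and by the mechanism of (3), rotation increases the norm of the state. For $\omega\ge\gamma^2$, a summation by parts bounds the accumulated oscillation by an absolute multiple of this norm. The mean eigenvalue therefore never catches up. ∎

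Since $A$ is onto, the crossing persists under small smooth perturbations within even valleys. After translating and renormalizing, so do the hypotheses.

### 4.3 Every Positive Momentum Can Fail

Theorem 4.2 is local and needs $\beta$ close to one. The next example removes both restrictions.

**Theorem 4.3.** *For every $\beta_0\in(0,1)$ and $N\ge1$, there are an even valley $L:\mathbb R^5\to[0,\infty)$ with a descent direction, and constants $\epsilon_0,\rho>0$, such that the following hold for admissible starts with $|v_0|\le\epsilon_0$.*

*(a) If $\epsilon\le\epsilon_0$, then GD converges to a global minimum, which is stable for almost every start.*

*(b) Let $\beta\ge\beta_0$, and suppose that $\epsilon\ge\epsilon_0/N$ or $\omega\ge\gamma^2$. Then PHB either converges to an unstable minimum or satisfies $|\theta_t|\to\infty$. The latter holds for almost every start. If also $\epsilon\le\epsilon_0$, every divergent run has $\max\{L(\theta_t),S(x_t)-1\}\ge\rho$ for all large $t$.*

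*Proof sketch.* We add a quartic term that removes slightly more energy than GD injects, but less than PHB injects. Farther from the origin, we shape the loss so that the energy cannot decrease once it has crossed a fixed level. ∎

For $\epsilon\in[\epsilon_0/N,\epsilon_0]$, any limit of PHB is thus sharper than the limit that GD reaches from almost every start. Moreover, fix a start with $|x_0|\le|v_0|\le\epsilon_0$. Once $\beta\ge\beta_0$ and $\gamma^3\le|v_0|$, *no* learning rate $\eta\ge2$ takes PHB to a stable minimum.

**Comparisons to Prior Works.** Phunyaphibarn et al. bound the sharpness drop of PHB from below by quantities that depend on the trajectory. Their upper bound, $O(\sqrt\epsilon)$ for $v_0^2=O(\epsilon)$, is for GD only, and they leave its extension to PHB open. Theorem 4.1 recovers that bound at $\beta=0$ and gives a bound for PHB in the window $\omega\le c\gamma^2$. Theorems 4.2 and 4.3 show that no guarantee covering all these losses can have a window of larger order.

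The normal form of MacDonald and Vidal (2026) concerns GD with a simple top eigenvalue. The multi-eigenvalue analysis of Berthier (2026) concerns GD and is formal. We know of no earlier rigorous analysis of momentum catapults at an eigenvalue crossing.

## 5 Conclusion and Future Work

On even valleys with a descent direction, momentum catapults are small and convergent below the scale $(1-\beta)^2$. Above that scale, a second sharp direction can make them run away where GD converges. These are worst-case results, and they are consistent with the benefits of momentum seen in experiments.

**Future Work.** We have not determined the behavior for $c\gamma^2<\omega<\gamma^2$, and our constants are not optimized. For the network (2), we do not know what happens after the escape. Curved valleys, losses without the symmetry $v\mapsto-v$, and learning rate warmup also remain open.

## A Related Works

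**Catapults and the Edge of Stability.** Hofmann (2026) computes the endpoint of a GD catapult near the threshold in a two-factor model. Central flows model several unstable modes at once (Cohen et al., 2025), and Regis and Chewi (2026) derive such flows for heavy ball. These flows impose the stability constraint as a modeling assumption. Theorem 4.2 describes a regime in which the discrete iterates fail to restore it.

**Instability of Momentum.** Cohen et al. (2022) note that heavy ball can be much less robust than GD to sharpness above the threshold. Andreyev et al. (2026) study the stochastic threshold. Heavy ball is known to cycle on some strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). Those examples exploit large variations of curvature around a unique stable minimum. Ours fail during self-stabilization, while the sharp eigenvalues are still close to the MSS.

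**Techniques.** The elliptical energy comes from Phunyaphibarn et al. Norm growth under momentum when the force is orthogonal to the position is familiar from scale-invariant networks (Heo et al., 2021). Lemma B.3 uses discrete forms of two classical tools, the Landau–Kolmogorov inequality and a virial multiplier.

## B Deferred Proofs

### B.1 Preliminaries

Replacing $\theta_{-1}$ by $\theta_0$ adds a force $\xi=q(\theta_0-\theta_{-1})$ at time $0$ only, with $|\xi|\le|v_0|^4$. We always make this replacement, so $x_{-1}=x_0$ and $w_{-1}=-w_0$. By evenness, and apart from $\xi$,

$$\mathcal Dx_t=-\eta\nabla_xL(x_t,w_t),\qquad \mathcal Dw_t=\eta\nabla_vL(x_t,w_t)-2w_t.\tag{5}$$

For a sequence $u$, write $d_t=u_{t+1}-u_t$ and $m_t=(d_t+d_{t-1})/2$. Then $d_t=\beta d_{t-1}+(1+\beta)\mathcal Du_t$. For a horizon $T$, summing gives

$$u_T-u_0=qk_0d_{-1}+\sum_{t=0}^{T-1}k_t\,\mathcal Du_t,\qquad k_t=\frac{1-\beta^{T-t}}\gamma.\tag{6}$$

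In particular, $u$ converges if $\sum|\mathcal Du_t|<\infty$. We have $k_T=0$ and, for $t<T$,

$$k_t\ge1,\qquad pk_t-qk_{t+1}=1,\qquad 0\le k_t-k_{t+1}\le2,\qquad \tfrac12\min(T-t,1/\gamma)\le k_t\le2(T-t).$$

Expanding squares gives

$$\mathcal D|u|_t^2=2\langle u_t,\mathcal Du_t\rangle+|\mathcal Du_t|^2+(1-\gamma^2)|m_t|^2.\tag{7}$$

**Lemma B.1** (Lee et al., 2019, Theorem 2). *Let $G$ be a $C^1$ self-map of a Euclidean space, with $DG$ invertible on an open set $\Omega$. The points whose orbits stay in $\Omega$ and converge to a fixed point in $\Omega$ at which $DG$ has an eigenvalue of modulus greater than one form a null set.*

The cited theorem takes $\Omega$ to be the whole space. Its proof pulls back countably many local center-stable manifolds by local diffeomorphisms, and applies unchanged to $\Omega$.

At an unstable minimum, the polynomial $X^2-(1+\beta)(1-\eta S)X+\beta$ is negative at $X=-1$, so it has a root below $-1$. For $\beta>0$, the PHB map on pairs is a diffeomorphism. Hence almost no start converges to an unstable minimum. For GD, we will check invertibility where it is needed.

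### B.2 Proof of Theorem 4.1

**Lemma B.2.** *If $\mathcal Du_t=-Bu_t+E_t$ with $B$ symmetric and $0\preceq B\preceq2I$, then*

$$\sum_{t=0}^T|m_t|^2\le\gamma^{-2}\sum_{t=0}^T|E_t|^2+\gamma^{-1}\mathcal E_{-1},\qquad \mathcal E_t=\tfrac12|d_t|^2+\langle u_{t+1},Bu_t\rangle.$$

*Proof.* Take the inner product of $\mathcal Du_t=\frac12(d_t-d_{t-1})+\gamma m_t$ with $2m_t$. This gives

$$\mathcal E_t-\mathcal E_{t-1}+2\gamma|m_t|^2=2\langle E_t,m_t\rangle\le\gamma|m_t|^2+|E_t|^2/\gamma.$$

Sum over $t$, and use $4\mathcal E_t=\langle d_t,(2I-B)d_t\rangle+\langle u_{t+1}+u_t,B(u_{t+1}+u_t)\rangle\ge0$. ∎

Constants in this subsection depend only on $L$. Put

$$\tau=(\epsilon+|v_0|/\gamma)/c_0,\qquad \bar x=\tau b,\qquad B=2I-\eta H(\bar x).$$

The assumption $\omega\le c\gamma^2$ makes $\tau/\gamma^2$ as small as we wish. Since $\epsilon\le c_0\tau$ and $H(0)\succ0$, we have $c_0\tau I\preceq B\preceq(2-c_1)I$ for some $c_1>0$.

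Let $V_t=|w_t|^2+2|x_t-\bar x|^2$, so that $V_{-1}=V_0\le9\tau^2$. We prove by induction that $V_t\le11\tau^2$. Assume this for $t\le T$. By (5) and Taylor's theorem, with $\xi$ included in the remainders,

$$\mathcal Dw_t=-Bw_t+E_t,\qquad E_t=\eta\big(H(x_t)-H(\bar x)\big)w_t+O(|w_t|^3),$$

$$|E_t|+|\mathcal Dx_t|\le C\tau|w_t|,\qquad 4\langle x_t-\bar x,\mathcal Dx_t\rangle=-2\langle w_t,E_t\rangle+O(\tau^2|w_t|^2).$$

Apply (7) to $w$ and to $x-\bar x$. The terms $\langle w_t,E_t\rangle$ cancel, leaving

$$\mathcal DV_t\le-\langle w_t,B(2I-B)w_t\rangle-2\langle Bw_t,E_t\rangle+C\tau^2|w_t|^2+|m_t^w|^2+2|m_t^x|^2 .$$

We have $B(2I-B)\succeq c_1B$ and $2|\langle Bw,E\rangle|\le\frac{c_1}2\langle w,Bw\rangle+C|E|^2$. The first two terms are therefore at most $-(c_2\tau-C\tau^2)|w_t|^2$ for some $c_2>0$.

Apply Lemma B.2 to $w$, where $\mathcal E_{-1}\le2|w_0|^2$. Apply it also to $x$, with the zero matrix and $\mathcal E_{-1}=0$. Summing over $t\le T$ gives

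$$pV_{T+1}-qV_T+\Big(c_2\tau-\frac{C\tau^2}{\gamma^2}\Big)\sum_{t=0}^T|w_t|^2\le\gamma V_0+\frac{2|w_0|^2}\gamma\le11\gamma\tau^2 .$$

For small $c$, the bracket is at least $c_2\tau/2$. Since $q+\gamma=p$, we obtain $V_{T+1}\le11\tau^2$, which closes the induction.

The same inequality gives $\sum|w_t|^2<\infty$. As $|\mathcal Dx_t|\le C|w_t|^2$, the iterates converge. The stated bound follows because $S$ is locally Lipschitz. ∎

### B.3 Proof of Theorem 4.2

The following lemma is the main estimate.

**Lemma B.3.** *There are absolute constants $K\ge1$ and $\nu>0$, with $\nu(K+2)\le1/16$, such that the following holds. Let $z_t=(\sigma_t,w_t,e_t)\in\mathbb C\times\mathbb C\times\mathbb R$ and $r_t=|z_t|$. Assume*

$$z_{-1}=(\sigma_0,-w_0,e_0),\qquad w_0\ne0,\qquad e_0\ge-\nu r_0,\qquad \gamma^2\le4\omega'\le\nu,$$

*where $\omega'=r_0+|w_0|^{2/3}$. Assume also that for $0\le t<T$ we have $r_t\le\nu$ and*

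$$|\mathcal D\sigma_t+w_t^2|\le\nu|w_t|^2,\qquad |\mathcal De_t|\le\nu|w_t|^2,\qquad |\mathcal Dw_t-e_tw_t-\sigma_t\bar w_t|\le\nu r_t|w_t|.$$

*Then $a_T:=\sum_{t<T}k_t|w_t|^2$ satisfies $a_T\le Kr_T$, and $r_T\ge r_0/2$.*

*Proof.* We use induction on $T$, the case $T=0$ being trivial. Constants $c,C$ are absolute and do not depend on $K$ or $\nu$.

With $a_{-1}=a_0=0$, formula (6) gives $\mathcal Da_t=|w_t|^2$. Put $Y_t=r_t+a_t/K$. For $t<T$, the induction hypothesis gives

$$r_t\le Y_t\le2r_t,\qquad e_t\ge e_0-\nu a_t\ge-\nu(K+2)r_t.$$

Define $F(z)=(-w^2,\sigma\bar w,0)$. It satisfies $\langle F(z),z\rangle=0$ and $|F(z)|^2=|w|^2(|z|^2-e^2)$, and it is $3$-Lipschitz on the unit ball. The hypotheses give

$$\mathcal Dz_t=F(z_t)+(0,e_tw_t,0)+E_t,\qquad |E_t|\le3\nu r_t|w_t|,\qquad |\langle z_t,E_t\rangle|\le3\nu r_t|w_t|^2.$$

In particular, $|\mathcal Dz_t|\le3r_t^2$.

**Step 1: Rotation increases $Y$.** Let $\hat z_t=z_t/r_t$, taking any unit vector if $z_T=0$. Let $\vartheta_t=|\hat z_{t+1}-\hat z_t|$. Exactly,

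$$\mathcal Dr_t=\langle\hat z_t,\mathcal Dz_t\rangle+\tfrac p2r_{t+1}\vartheta_t^2+\tfrac q2r_{t-1}\vartheta_{t-1}^2 .$$

If $\nu(2K+7)\le1/K$, it follows that

$$\mathcal DY_t\ge G_t:=\frac{|e_t||w_t|^2}{r_t}+\tfrac p2r_{t+1}\vartheta_t^2+\tfrac q2r_{t-1}\vartheta_{t-1}^2 .$$

Since $Y_{-1}=Y_0$, the sequence $Y$ is nondecreasing up to time $T$, and (6) gives

$$\sum_{t<T}k_tG_t\le Y_T.\tag{8}$$

It now suffices to prove $a_T\le C_0Y_T$ for an absolute $C_0$. Taking $K=2C_0$ then gives $a_T\le Kr_T$ and $2r_T\ge Y_T\ge r_0$.

**Step 2: A velocity bound.** Fix $t<T$, and put $R=\max_{j\le t}r_j\le Y_t\le2r_t$. We claim that $d_t=z_{t+1}-z_t$ satisfies

$$|d_t|\le14R^{3/2}+2|w_0|.\tag{9}$$

Let $n=\lceil R^{-1/2}\rceil$. If $t<n$, then $|d_t|\le|d_{-1}|+6nR^2$, which proves (9).

Otherwise, $|d_t-\beta^{t-j}d_j|\le6nR^2$ for $t-n\le j<t$. If $|d_t|>6nR^2$, each such $d_j$ has component at least $|d_t|-6nR^2$ along $d_t$. Summing gives $n(|d_t|-6nR^2)\le|z_t-z_{t-n}|\le2R$. In either case (9) follows.

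**Step 3: The initial phase.** Put $\ell=c_1\omega'$ for a small absolute $c_1$, and let $f_t=F(\hat z_t)$, so that $|f_t|\le|w_t|/r_t$. We either prove the lemma outright or find $t_0<T$ with $r_{t_0}\ge\ell/2$ and

$$\sum_{t<t_0}k_t|w_t|^2+qk_{t_0}|\langle f_{t_0},z_{t_0-1}\rangle|\le CY_T.\tag{10}$$

If $r_0\ge\ell/2$, take $t_0=0$. Then $q|\langle f_0,z_{-1}\rangle|\le2q|w_0|^2/r_0\le G_0$, and (8) gives (10).

Suppose instead that $r_0<\ell/2$, so that $|w_0|\ge(\omega'/2)^{3/2}$. Let $t_0$ be the first time before $T$ with $r_t\ge\ell$, or $t_0=T$ if there is none. Now put $n=\lceil\omega'^{-1/2}\rceil$.

We claim that $t_0\le n$. If not, apply (6) to $w$ with horizon $n$. We have $q\ge1/3$ because $\gamma$ is small, and $\gamma^2\le4\omega'$. Hence

$$c\,\omega'\le2q\,\frac{1-\beta^n}\gamma|w_0|\le2\ell+6n^2\ell^2\le Cc_1\omega',$$

which is false for small $c_1$.

If $t_0=T$, then $a_T\le2n^2\ell\,Y_T\le CY_T$, and we are done.

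Otherwise $Y_{t_0}-Y_0\ge\ell/2$, so some $t_1<t_0$ has $Y_{t_1+1}-Y_{t_1}\ge\ell/(2n)$. Because $\mathcal DY\ge0$, each later increment is at least $\beta$ times the previous one. Thus $Y_T\ge\ell k_{t_1}/(4n)$. Together with $k_0\le k_{t_1}+2n$ and $Y_T\ge\ell$, this gives $k_0\omega'^{3/2}\le CY_T$.

The left side of (10) is at most $k_0(n\ell^2+|d_{t_0-1}|)$. By (9), this is at most $Ck_0\omega'^{3/2}$, which proves (10).

**Step 4: Oscillation forces rotation.** For $t_0\le t<T$, we have $r_t\ge Y_{t_0}/2\ge\ell/4$. By (9), and for small $\nu$,

$$|d_t|\le Cr_t^{3/2}\le r_t/2,\qquad \vartheta_t\le C\sqrt{r_t},\qquad r_t\vartheta_t^2\le8G_t.\tag{11}$$

The formula for $\mathcal Dz_t$ gives

$$\langle f_t,\mathcal Dz_t\rangle\ge(1-3\nu)|w_t|^2-\frac{2|e_t||w_t|^2}{r_t}\ge\tfrac12|w_t|^2-2G_t.\tag{12}$$

Set $\alpha_t=\langle f_t,\hat z_{t+1}\rangle$ and $\alpha_t'=\langle f_{t+1},\hat z_t\rangle$. Since $f_t\perp\hat z_t$,

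$$|\alpha_t|\le|w_t|\vartheta_t/r_t,\qquad |\alpha_t+\alpha_t'|=|\langle f_{t+1}-f_t,\hat z_{t+1}-\hat z_t\rangle|\le3\vartheta_t^2 .$$

From here on, sums run over $t_0\le t<T$. Using $k_T=0$ and $pk_t-qk_{t+1}=1$, we obtain

$$\sum k_t\langle f_t,\mathcal Dz_t\rangle=qk_{t_0}\langle f_{t_0},z_{t_0-1}\rangle+\sum\Big[\big(r_t+pk_t(r_{t+1}-r_t)\big)\alpha_t+qk_{t+1}r_t(\alpha_t+\alpha_t')\Big].$$

Combining this with (8) and (10)–(12) gives

$$\tfrac12\sum k_t|w_t|^2\le CY_T+C\sum k_t\sqrt{r_t}\,|w_t|\vartheta_t+\sum|w_t|\vartheta_t.\tag{13}$$

Consider the last sum. If $T-t\ge r_t^{-1/2}$, then $k_t\sqrt{r_t}\ge c$, because $r_t\ge\ell/4\ge c\gamma^2$. Such terms are absorbed into the middle sum. The remaining terms satisfy

$$|w_t|\vartheta_t\le Cr_t^{3/2}\le C\min\{Y_T^{3/2},(T-t)^{-3}\},$$

so their total is at most $CY_T$.

Finally, $Ck_t\sqrt{r_t}|w_t|\vartheta_t\le\frac14k_t|w_t|^2+C'k_tG_t$ by (11). Hence (13) and (8) give $\sum k_t|w_t|^2\le CY_T$. With (10), this proves $a_T\le C_0Y_T$. ∎

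**Proof of the theorem.** Define

$$\sigma_t=\eta Ax_t,\qquad \tilde w_t=\eta w_t/\sqrt2,\qquad e_t=\epsilon+\eta\langle\zeta,x_t\rangle,$$

and let $r_t$ be the norm of $(\sigma_t,\tilde w_t,e_t)$. For $|\theta_t|\le1/M$, equations (4) and (5) give, with absolute constants and $\xi$ included,

$$|\mathcal D\sigma_t+\tilde w_t^2|+|\mathcal De_t|\le C(\phi_0+M|\theta_t|)|\tilde w_t|^2,\qquad |\mathcal Dx_t|\le C|\tilde w_t|^2,$$

$$|\mathcal D\tilde w_t-e_t\tilde w_t-\sigma_t\overline{\tilde w_t}|\le CM|\theta_t|^2|\tilde w_t|.$$

Admissibility gives $\frac14(\epsilon+|v_0|)\le r_0\le C(\epsilon+|v_0|)$ and $e_0\ge-C\phi_0r_0$. It also gives $\omega/4\le\omega'\le C\omega$. Choose $\phi_0$ to be a small multiple of $\nu$.

Whenever the conclusion of Lemma B.3 holds at time $t$, formula (6) gives

$$|\theta_t|\le|x_0|+Ca_t+|v_t|\le C'r_t.$$

So there is a small $r_*=r_*(M)$ such that the hypotheses of the lemma also hold at time $t$, provided $r_t\le r_*$. Choose $c\ll r_*$. By induction, the conclusion of the lemma holds up to and including the first time that $r_t>r_*$.

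Over this period, $e_t\ge-r_t/16$. As long as $r_t\le4r_*$, (4) also gives

$$\eta S(x_t)-2=e_t+|\sigma_t|+O(Mr_t^2),\qquad L(\theta_t)\ge|v_t|^2/4.\tag{14}$$

Suppose $r_t\le r_*$ for all $t$. Then $\sum|\tilde w_t|^2\le Kr_*$, so the iterates converge to a minimum. The limit has $r_\infty\ge r_0/2>0$ and $e_\infty+|\sigma_\infty|\ge\frac78r_\infty$. By (14), it is unstable.

Otherwise, let $T$ be the first time with $r_T>r_*$. The recursion gives $r_T\le4r_*$, and $|e_T|\le|e_0|+\nu a_T\le r_T/8$. Hence $|\tilde w_T|\ge r_T/2$ or $|\sigma_T|\ge r_T/2$. By (14) and $\epsilon\le c\ll r_*$, the second alternative of the theorem holds for some $\rho=\rho(M)$.

The almost-everywhere claim follows from Lemma B.1, since $\beta>0$. ∎

### B.4 Proof of Theorem 4.3

**The loss.** Write $x=(y,s)\in\mathbb R\times\mathbb C$. Let $\gamma_0=(1-\beta_0)/(1+\beta_0)$, $\lambda=(1-\gamma_0^2)/24$ and $\mu=1+\lambda/2$. Define

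$$h(y)=1+\delta\tanh(\phi y/\delta),\qquad g(s)=\frac s{\sqrt{1+4|s|^2}},\qquad Q=|s|^2+2|s|^4+\tfrac12|v|^2,$$

$$L=\tfrac12h(y)|v|^2+\tfrac12\operatorname{Re}\big(\overline{g(s)}v^2\big)+\Pi,\qquad \Pi=\tfrac\mu2\chi(Q)|v|^2\big(|s|^2-\tfrac14|v|^2\big).$$

The smooth cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[0,Q_1]$, and vanishes on $[Q_2,\infty)$. For any $Q_2$, we can make $\kappa=\sup(|Q\chi'|+|Q^2\chi''|)$ arbitrarily small by letting $\chi$ vary slowly in $\log Q$.

We choose the parameters in the following order, each sufficiently small given the previous ones:

1. an absolute level $Q_*$, and then an absolute $\delta$;
2. $Q_2$ and $\kappa$, depending on $\lambda$, which fix $Q_1$;
3. $\epsilon_0$, and then $\phi$.

Constants $c,C$ below are absolute. We have

$$|\nabla_s\Pi|\le C\sqrt Q|v|^2,\qquad |\nabla_v\Pi|\le CQ|v|,\qquad \|\nabla^2\Pi\|\le CQ.$$

It follows that $L\ge|v|^2/8$, and that (4) holds with $\zeta=(\phi,0)$, $Ax=s$ and an absolute $M$. The negative $y$ direction is a descent direction, and

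$$h(y)+|g(s)|\le S(x)\le h(y)+|g(s)|+2|s|^2.$$

**Step 1: Every run converges or diverges.** For $t\ge1$, we have $\mathcal Dy_t=-\frac\eta2h'(y_t)|v_t|^2\le0$. By (6), either $y_t\to-\infty$ or $y_t$ converges.

In the second case, $h'(y_t)$ is bounded below by a positive number, so $\sum|v_t|^2<\infty$. Since $|\nabla_sL|\le C|v|^2$, the run then converges to a global minimum.

By Lemma B.1, the first two claims of (b) follow once we exclude stable limits. If $\epsilon>3\delta$, all minima are unstable. We therefore assume $\epsilon\le3\delta$. Then $e_t:=\eta h(y_t)-2$ lies in $[-2\delta,6\delta]$, and $Q_0\le Q_*$.

**Step 2: The energy identity.** Let $z_t=(s_t,w_t/\sqrt2)$ and $F_t=\mathcal Dz_t$. Below, $d_t$ and $m_t$ refer to $z$. Apart from $\xi$, equation (5) reads

$$\mathcal Ds=-\tfrac\eta2Dg(s)^\top w^2-\eta\nabla_s\Pi,\qquad \mathcal Dw=ew+\eta g(s)\bar w+\eta\nabla_v\Pi .$$

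We chose $Q$ so that $Dg(s)\nabla_sQ=2g(s)$. The terms containing $g$ therefore cancel in $\langle\nabla Q,\mathcal D(s,w)\rangle$, and (7) gives

$$\mathcal DQ_t=e_t|w_t|^2+\Xi_t+|F_t|^2+(1-\gamma^2)|m_t|^2+J_t.\tag{15}$$

Here $J_t\ge0$ is the convexity remainder of $2|s|^4$. The term $\Xi_t$ equals $\eta(\langle w,\nabla_v\Pi\rangle-\langle\nabla_sQ,\nabla_s\Pi\rangle)$, plus the contribution of $\xi$ at time $0$.

Where $\chi\equiv1$, the expression in parentheses is exactly $-\mu(Q+6|s|^4)|w|^2$. For $Q_t\le Q_*$, we also have $\mathcal Ds=-\frac\eta2w^2+O(\sqrt Q|w|^2)$ and $\mathcal Dw=ew+\eta s\bar w+O(Q|w|)$. Thus

$$\Xi_t=\big(-\eta\mu\chi(Q_t)Q_t+R_t\big)|w_t|^2,\qquad |F_t|^2=\big(\tfrac{\eta^2}2Q_t+R_t'\big)|w_t|^2,\tag{16}$$

where both remainders are $O(Q^{3/2}+Q^2|\chi'(Q)|+|e|\sqrt Q+e^2)$. For GD, $J_t=O(Q_t^2|w_t|^2)$, and we include it in $R_t$. Our choice of parameters ensures

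$$|R_t|+2|R_t'|\le\tfrac14|e_t|+\begin{cases}\lambda Q_t/8,&Q_t\le Q_2,\\ Q_t/4,&Q_2<Q_t\le Q_*.\end{cases}\tag{17}$$

**Step 3: GD is trapped.** Let $\beta=0$ and $\epsilon\le\epsilon_0\le\min(\delta,\lambda Q_1/12)$. Then $Q_0\le Q_1/2$. Since $y_t$ decreases, $e_t\le e_0\le2\epsilon_0$. For $Q_t\le Q_1$, equations (15)–(17) give

$$Q_{t+1}-Q_t\le\big(e_t+\tfrac14|e_t|-\tfrac\lambda2Q_t\big)|w_t|^2.\tag{18}$$

The right side is nonpositive if $Q_t\ge Q_1/2$, and it is always at most $6\epsilon_0Q_t$. Hence $Q_t\le Q_1$ for all $t$.

If $y_t\to-\infty$, then eventually $e_t\le-\delta/2$. By (18), $\sum|w_t|^2<\infty$, so $y_t$ converges, which is a contradiction. GD therefore converges by Step 1.

On $\{Q<Q_*\}$, the Jacobian $I-\eta\nabla^2L$ is close to $\operatorname{diag}(I,-I)$ and is invertible. Lemma B.1 completes the proof of (a).

**Step 4: There is no return from $\{Q>Q_*\}$.** Suppose $t\ge1$ and $Q_t>Q_*$, so that $\Xi_t=0$.

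If $|s_t|^2+2|s_t|^4\ge Q_*/2$, then $|g(s_t)|\ge c\sqrt{Q_*}$. Hence $|\mathcal Dw_t|\ge(2|g(s_t)|-|e_t|)|w_t|\ge c\sqrt{Q_*}|w_t|$.

Otherwise $|w_t|^2\ge Q_*$ and $Dg(s_t)$ is close to the identity. Hence $|\mathcal Ds_t|\ge\frac12\sqrt{Q_*}|w_t|$.

In both cases $|F_t|^2\ge cQ_*|w_t|^2\ge2\delta|w_t|^2$, so (15) gives $\mathcal DQ_t\ge0$. When $Q$ first exceeds $Q_*$, its last increment is positive. By induction, $Q$ is nondecreasing from then on.

At every later time, $L(\theta_t)\ge Q_*/8$ or $S(x_t)\ge1-\delta+c\sqrt{Q_*}$. This gives the constant $\rho$ in (b), and it shows that any limit is unstable.

It remains to prove, under either hypothesis of (b), that a run with $Q_t\le Q_*$ for all $t$ converges to an unstable minimum.

**Step 5: The case $\omega\ge\gamma^2$.** The constants of Theorem 4.2 are absolute here, because $M$ is. For small $Q_*$ and $\delta$, that theorem applies and its second alternative cannot occur on $\{Q\le Q_*\}$. So its first alternative holds.

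**Step 6: The case $\epsilon\ge\epsilon_0/N$.** For small $\phi$, we have $e_0\ge\epsilon_0/(2N)$. We prove by induction that $|e_t-e_0|\le e_0/2$. Assume this for $t<T$.

The definition of $\mathcal D$ gives

$$F_t+F_{t-1}=2pm_t-2qm_{t-1},\qquad d_{t-1}=2pm_t-F_t.$$

For fixed $e$, the force is $C(\sqrt{Q_*}+\delta)$-Lipschitz in $z$ on the convex set $\{Q\le Q_*\}$. So for $2\le t<T$,

$$|F_t-F_{t-1}|\le\tfrac12|d_{t-1}|+2e_t|w_t|.$$

These three relations imply $|F_t|\le2(|m_t|+|m_{t-1}|+e_t|w_t|)$.

For $t=0,1$, we have $|F_t|\le|m_0|$ directly. Indeed, $w_{-1}=-w_0$ gives $|m_0|\ge|w_0|/2$, while $|F_t|\le C(\sqrt{Q_*}+\delta)|w_0|$. Since $k_t$ is nonincreasing, we conclude that

$$\sum_{t<T}k_t|F_t|^2\le24\sum_{t<T}k_t|m_t|^2+12\sum_{t<T}k_te_t^2|w_t|^2.$$

Now $1-\gamma^2\ge24\lambda$, so (6) and (15) yield

$$Q_T-Q_0\ge\sum_{t<T}k_t\Big[\big(e_t-\tfrac12e_t^2\big)|w_t|^2+\Xi_t+(1+\lambda)|F_t|^2\Big].$$

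The coefficient $(1+\lambda)\eta^2/2-\eta\mu\chi$ is at least $\lambda$ everywhere, and at least $2$ where $\chi=0$. By (16) and (17), each bracket is therefore at least $\frac12e_t|w_t|^2\ge\frac14e_0|w_t|^2$. Hence

$$\sum_{t<T}k_t|w_t|^2\le4Q_*/e_0.$$

Since $|\mathcal Dy_t|\le C|w_t|^2$ and $h'\le\phi$, we obtain $|e_T-e_0|\le C\phi/e_0$. This is at most $e_0/2$ if $\phi\le c(\epsilon_0/N)^2$, which closes the induction.

It follows that $\sum|w_t|^2<\infty$, so the run converges. Its limit satisfies $\eta S(x_\infty)-2\ge e_0/2>0$ and is unstable. ∎

### B.5 Proof of Proposition 2.1

The loss (2) is an even valley with $H(0)=I$, $\zeta=(2\phi,0)$ and $Ax=s$. The negative $y$ direction is a descent direction. Part 2 is Theorem 4.1, and part 3 is Theorem 4.2 for $\phi<\phi_0/2$.

For part 1, apply Theorem 4.1 with $\beta=0$. For small $c$, the iterates remain in a neighborhood where $I-\eta\nabla^2L$ is close to $\operatorname{diag}(I,-I)$. By Lemma B.1, the limit is stable for almost every start, so its sharpness is at most $2/(2+\epsilon)$. ∎
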